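# Linear-Time Complete Positivity Detection and Decomposition by a Single Elimination Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson and Dür showed that if every component of the graph of a symmetric matrix has at most one cycle, then complete positivity can be decided, and a minimal rank-one decomposition found, in linear time. Here real arithmetic operations, comparisons, and square roots have unit cost. We give a short, self-contained proof of this theorem. It rests on one rule for eliminating a vertex of degree one or two. By allowing parallel edges and loops, we can apply this rule until a cycle of length at least four has become a single loop, where the problem reads $w(\rho+1/\rho)=\alpha$. The same rule recovers their preprocessing of general matrices and their count of minimal decompositions for graphs with at most one cycle.

**Key words.** completely positive matrix, cp-rank, sparse matrix, linear time

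**AMS subject classifications.** 15A23, 15B48, 65F50

## 1. Introduction

Many hard quadratic and combinatorial problems can be written as linear problems over the cone of completely positive matrices [3]. Membership in this cone is $\mathcal{NP}$-hard to decide [5], so it is useful to know which sparsity patterns make the question easy, and why.

A *rank-one decomposition* of a symmetric matrix $X$ is a finite list $\mathcal B$ of nonnegative vectors such that

$$X=\sum_{b\in\mathcal B}bb^{\mathsf T}.$$

If one exists, then $X$ is *completely positive*. The least length of such a list is $\operatorname{cp-rank}(X)$, which is infinite if there is none, and a decomposition of this length is *minimal*. Two parallel vectors can be merged into one, so minimal decompositions may be regarded as sets.

Dickinson and Dür [4] proved that when each component of the graph of $X$ has at most one cycle, linear time suffices both to test complete positivity and to find a minimal decomposition. In this paper we give a simpler proof of their theorem, which appears below as Theorem 4.2.

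**Related work.** Berman and Hershkowitz [1] treated acyclic matrices by removing leaves. The proof in [4] also begins by removing leaves. It then passes along the cycle with two three-term recurrences, uses four lemmas to determine when all the resulting quotients are positive, and imports the formula for the cp-rank of a triangle-free matrix from [2]. Triangles and the shortening of chains are handled by further arguments.

Drew, Johnson, and Loewy [7] showed that a nonnegative triangle-free matrix is completely positive exactly when its comparison matrix, obtained by negating the off-diagonal entries, is positive semidefinite. This gives a simple test, but the test does not itself produce a minimal decomposition. Zhang and Li [13] found the minimal decompositions for cycles by computing determinants. Shaked-Monderer [11] reproved the counting results using Schur complements and $M$-matrices, taking the cp-rank formula as known.

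The closest precedent for our elimination rule is due to Drton and Yu [8], who study factorizations with prescribed supports and no sign constraints. Their Proposition 4.2 carries such a factorization to a Schur complement, and for a vertex of degree two their formula is, up to signs, the forward direction of Theorem 3.1(a). They observe that the converse of their proposition fails on a triangle, and they treat cycles through determinantal identities instead.

The other ingredients also have precedents. The update of the weights is Gaussian elimination on the comparison matrix, known for electrical networks as Kron reduction [6]. The term *gain* is taken from gain graphs [12]. Merging vectors with a common support appears in [4, Theorem 2.1] and [8, Theorem 2.1], and passing a diagonal surplus along an edge appears in the proof of [9, Theorem 4].

Our contribution is to keep parallel edges and loops, which makes elimination a bijection that can be continued to the last vertex of a long cycle. Detection, decomposition, and minimality then follow from one induction. We need neither the recurrences, nor a cp-rank formula, nor the theory of $M$-matrices. The only matrix theory we use is the Cholesky factorization and basic properties of positive semidefinite matrices. Sections 2–4 contain the whole proof, and sections 5 and 6 derive the preprocessing and counting results of [4].

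**Notation.** We write $\mathcal S^n$ for the real symmetric matrices of order $n$ and $\mathcal C^*$ for the completely positive matrices. The unit vectors are $e_i$, and $E_i=e_ie_i^{\mathsf T}$. The graph $G(X)$ has the indices of $X$ as vertices and an edge $ij$ whenever $i\ne j$ and $X_{ij}\neq0$.

As in [4], matrices and vectors are stored by their nonzero entries. Each real arithmetic operation, comparison, or square root counts as one step, and we make no claim about bit complexity. *Linear time* means linear in the order plus the number of nonzero entries.

## 2. Rank-one decompositions and gains

The support of each vector in a decomposition of $X$ is a clique of $G(X)$. Hence the cp-rank is additive over components. A matrix with a negative off-diagonal entry can be rejected at once, so we assume that there are no such entries. Diagonal entries may have either sign.

A *network* $N=(A,H)$ consists of a symmetric matrix $A$ and a multigraph $H$ on its indices, with strictly positive edge weights. We regard every edge of $H$, including every loop, as a pair of opposite arcs with the weight of that edge. A *gain* $r$ assigns a strictly positive number to each arc, with opposite arcs receiving reciprocal numbers. Writing $w_a$ for the weight of an arc $a$ and $|H|$ for the number of edges, we define the *remainder* of $r$ and the *cost* of $N$ by

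$$A_r=A-\sum_i\ \sum_{a\text{ leaving }i}w_ar_a\,E_i,\qquad \operatorname{cost}(N)=|H|+\min_r\operatorname{cp-rank}(A_r).$$

If $H$ has no edges, then there is exactly one gain, and its remainder is $A$.

Now let $F$ be a set of edges of $G(X)$, none of which lies in a triangle. In the network $N(X,F)=(A,H)$, the graph $H$ has edge set $F$ with weights $X_{ij}$, and $A$ is $X$ with the entries belonging to $F$ set to zero. For every gain $r$ we then have

$$X=A_r+\sum_{ij\in F}b_{ij}(r)\,b_{ij}(r)^{\mathsf T},\qquad\text{where}\quad b_{ij}(r)=\sqrt{X_{ij}r_{ij}}\;e_i+\sqrt{X_{ij}r_{ji}}\;e_j. \tag{2.1}$$

**Lemma 2.1.** *We have $\operatorname{cp-rank}(X)=\operatorname{cost}(N(X,F))$.*

*Proof.* Equation (2.1) gives "$\le$". Conversely, take any decomposition of $X$ and an edge $ij\in F$, and put $w=X_{ij}$. As $ij$ is in no triangle, every vector that is positive at both $i$ and $j$ has support $\{i,j\}$. Together these vectors contribute a positive semidefinite block

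$$\begin{pmatrix}\sigma&w\\ w&\tau\end{pmatrix}=\begin{pmatrix}\sigma&w\\ w&w^2/\sigma\end{pmatrix}+\begin{pmatrix}0&0\\0&\tau-w^2/\sigma\end{pmatrix}.$$

Here $\sigma>0$ and $\tau\ge w^2/\sigma$, with equality if there is only one such vector. Setting $r_{ij}=\sigma/w$, we can therefore replace these vectors by $b_{ij}(r)$ and at most one multiple of $e_j$, without lengthening the list. Once this is done for every edge of $F$, the vectors other than the $b_{ij}(r)$ decompose $A_r$. This gives "$\ge$". ∎

## 3. Indices of degree one or two

We call an index $v$ of $N=(A,H)$ *removable* if row $v$ of $A$ is zero off the diagonal and $v$ meets exactly one or two edges of $H$, none of them a loop. Put $\alpha=A_{vv}$. Let the arcs leaving $v$ go to $i$ and $j$, with weights $p$ and $q$. If there is only one arc, then we take $q=0$ and ignore $j$.

For $\alpha>0$ we form the network $N/v=(A',H')$ as follows:

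- Delete $v$ and its edges.
- Subtract $p^2/\alpha$ from $A_{ii}$ and $q^2/\alpha$ from $A_{jj}$.
- If there were two arcs, add a new edge $ij$ of weight $pq/\alpha$.

The new edge is kept separate from any existing edge. If $i=j$, then it is a loop and both subtractions are made from the same entry. In every case $|H'|=|H|-1$.

**Theorem 3.1.** *Let $v$ be removable. If $\alpha\le0$, then $\operatorname{cost}(N)=\infty$. If $\alpha>0$, then the following hold:*

(a) *The gains $r$ of $N$ with $(A_r)_{vv}=0$ are in bijection with the gains $r'$ of $N/v$, in such a way that $A_r$ is $A'_{r'}$ with a zero row and column added. The two gains agree on common arcs. If $r'$ has the value $\rho$ on the new arc from $i$ to $j$, then $r$ has the values*

$$s=\frac{\alpha}{p+q\rho},\qquad t=\rho s \tag{3.1}$$

*on the arcs from $v$ to $i$ and to $j$. If there is only one arc, then $s=\alpha/p$.*

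(b) $\operatorname{cost}(N)=\operatorname{cost}(N/v)+1$.

*Proof.* For any gain with values $s,t$ on the arcs leaving $v$, we have $(A_r)_{vv}=\alpha-ps-qt$. This is negative if $\alpha\le0$, which proves the first claim. Now let $\alpha>0$.

(a) If there are two arcs, then $\rho=t/s$ maps the positive solutions of $ps+qt=\alpha$ bijectively onto $(0,\infty)$, with inverse (3.1). Multiplying $p/s$ and $q/t$ by $1=(ps+qt)/\alpha$ gives

$$\frac ps=\frac{p^2}{\alpha}+\frac{pq}{\alpha}\,\rho,\qquad \frac qt=\frac{q^2}{\alpha}+\frac{pq}{\alpha}\,\frac1\rho. \tag{3.2}$$

The left-hand sides are the amounts that the arcs entering $v$ subtract at $i$ and $j$. The right-hand sides are the amounts subtracted there by the elimination and the new edge. So the remainders agree. If there is one arc, then $s=\alpha/p$ is forced, and $p/s=p^2/\alpha$ gives the same conclusion.

(b) By (a), it is enough to show that the minimum defining $\operatorname{cost}(N)$ can be restricted to gains with $\delta:=(A_r)_{vv}=0$. If $\delta<0$, then $A_r$ has infinite cp-rank. If $\delta>0$, then we increase $s$ by $\delta/p$, which changes the remainder to $A_r-\delta E_v+\varepsilon E_i$ with $\varepsilon>0$. Since $v$ is isolated in $G(A_r)$, removing $\delta E_v$ saves one vector, while adding $\varepsilon E_i$ costs at most one. So the cp-rank does not increase. ∎

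## 4. Matrices with at most one cycle

The rule does not apply to the vertices of a triangle of $G(X)$. For these we use the following classical fact (see [10] and [2, Theorem 3.2]), which we prove by a pivoted Cholesky factorization, as in [4, Algorithm 2].

**Lemma 4.1.** *Let $A\in\mathcal S^3$ have strictly positive off-diagonal entries. Then $A\in\mathcal C^*$ if and only if $A$ is positive semidefinite. In this case $\operatorname{cp-rank}(A)=\operatorname{rank}(A)$, and a minimal decomposition containing a strictly positive vector can be found in constant time.*

*Proof.* Necessity is clear, as is $\operatorname{cp-rank}(A)\ge\operatorname{rank}(A)$. Let $A$ be positive semidefinite. After scaling and permuting, its diagonal entries are one and $A_{23}$ is its largest off-diagonal entry. All entries then lie in $(0,1]$, so $A_{23}\ge A_{12}A_{13}$. Hence the first Cholesky step, which subtracts the outer product of the strictly positive first column, leaves a nonnegative positive semidefinite block of order two. The Cholesky factor of such a block is nonnegative. Omitting zero columns, we obtain $\operatorname{rank}(A)$ vectors in all. ∎

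We can now give the algorithm.

---

**Algorithm 1.** Testing and decomposing one component.

**Input:** $X\in\mathcal S^n$ with nonnegative off-diagonal entries, such that $G(X)$ is connected and has at most one cycle.

**Output:** Either "$X\notin\mathcal C^*$" or a minimal rank-one decomposition of $X$.

1. Let $F$ be the set of all edges that are not in a triangle, and form $N(X,F)$.
2. Eliminate vertices in the order given by repeatedly deleting leaves of $G(X)$. If a cycle of length at least four remains, eliminate all but one of its vertices. Reject if some pivot $A_{vv}$ is not strictly positive.
3. Treat the final network $N^*=(A^*,H^*)$ according to its form.
   - (i) *$A^*=(\alpha)$, with no edge.* Reject if $\alpha<0$. Otherwise take the vector $(\sqrt\alpha)$, or no vector if $\alpha=0$.
   - (ii) *$A^*=(\alpha)$, with a loop of weight $w$.* Reject if $\alpha<2w$. Otherwise give the loop a gain $\rho>0$ with $w(\rho+1/\rho)=\alpha$, and take no vector.
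   - (iii) *$A^*$ is a triangle, and $H^*$ has no edges.* Reject or decompose $A^*$ by Lemma 4.1.
4. Undo the eliminations using Theorem 3.1(a), obtaining a gain $r$ of $N(X,F)$.
5. Output the vectors $b_{ij}(r)$ for $ij\in F$, together with those from step 3 padded with zeros.

---

**Theorem 4.2** (Dickinson and Dür [4]). *Let $X\in\mathcal S^n$ be such that every component of $G(X)$ has at most one cycle. Then in $O(n)$ steps we can decide whether $X$ is completely positive and, if it is, find a minimal rank-one decomposition.*

*Proof.* We check the signs of the off-diagonal entries, split $X$ into components, and apply Algorithm 1 to each. So we may assume that $X$ is a valid input.

Deleting leaves reduces $G(X)$ to a single vertex or to its cycle, and each leaf is removable when its turn comes. If the cycle has length at least four, then $A$ is diagonal. Every vertex of the cycle is then removable, and each elimination shortens the cycle by one, until it is a loop. Thus step 3 covers all cases.

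By Lemma 2.1 and Theorem 3.1, a rejection in step 2 is correct. If instead step 2 ends after $k$ eliminations, then

$$\operatorname{cp-rank}(X)=k+\operatorname{cost}(N^*).$$

Step 3 rejects exactly when $\operatorname{cost}(N^*)=\infty$, and otherwise it finds a gain and a decomposition of its remainder that attain this cost. In case (ii) this holds because the remainder is $\alpha-w(\rho+1/\rho)$ and $\rho+1/\rho$ has range $[2,\infty)$. Step 4 changes the remainder only by adding zero rows and columns, so by (2.1) the output decomposes $X$. As $|F|=k+|H^*|$, the output has $k+\operatorname{cost}(N^*)$ vectors and is therefore minimal.

There are at most $n$ edges. A graph search and a queue of leaves give the components, the cycles, and the elimination order in $O(n)$ steps. Each elimination, each reversal, and each output vector takes constant time, as does step 3. ∎

For example, let $G(X)$ be the cycle $1,2,3,4$, with diagonal entries $5$ and edge entries $2$. Eliminating $4$, $3$, and $2$ leaves $\alpha=257/85$ and a loop of weight $w=16/85$, so $\rho$ is $16$ or $1/16$. These values give the decompositions $\{2e_i+e_{i+1}\}$ and $\{e_i+2e_{i+1}\}$, with indices taken modulo four.

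## 5. Preprocessing

Theorem 3.1 places no condition on the rest of the graph. It therefore also gives the reductions for general matrices in [4, sections 3, 6, and 7].

**Theorem 5.1.** *Given any $X\in\mathcal S^n$, in linear time we can either find that $X\notin\mathcal C^*$, or compute an integer $k\geq 0$ and a possibly empty nonnegative symmetric matrix $X'$ with strictly positive diagonal, such that the following hold:*

(a) $\operatorname{cp-rank}(X)=\operatorname{cp-rank}(X')+k$.

(b) *Every vertex of $G(X')$ has degree at least two, and every component has at least two cycles.*

(c) *Every path of three vertices of degree two in $G(X')$ lies on a cycle of length four.*

*Moreover, a decomposition of $X'$ can be converted into one of $X$ with at most $k$ more vectors, in time linear in the sizes of $X$ and of the given decomposition. This conversion preserves minimality.*

*Proof.* We check the off-diagonal signs and remove the components with at most one cycle using Theorem 4.2, adding their cp-ranks to $k$.

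Suppose that $v$ is a leaf, or has degree two and lies on no cycle of length three or four. Let $F$ be the set of edges at $v$. If $X_{vv}\le0$, then we reject. Otherwise the new edge, if there is one, is neither parallel to an old edge nor in a triangle. Hence $N(X,F)/v=N(Y,F')$ for a matrix $Y$ of order one less, where $F'$ is empty or consists of the new edge. Lemma 2.1 and Theorem 3.1 give

$$\operatorname{cp-rank}(X)=\operatorname{cp-rank}(Y)+1.$$

We apply this step to leaves until none is left. Then, in each maximal path of vertices of degree two, we repeatedly apply it to the second vertex. We stop when the path has at most two vertices, or has three vertices with both ends attached to the same outside vertex. Until then, the second vertex is on no cycle of length three or four, and removing it changes neither the other degrees nor the number of cycles. Finally, we reject if a diagonal entry is not strictly positive. Each step takes constant time and adds one to $k$, and (a)–(c) follow.

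To undo a step, we merge the vectors on the new edge, if there is one, as in the proof of Lemma 2.1. We then apply Theorem 3.1(a) and (2.1). This adds at most one vector. If the vectors with two-element support are first bucketed by edge, then the total time is linear, since each vector is merged at most once. Minimality is preserved by (a). ∎

## 6. Number of minimal decompositions

As Theorem 3.1(a) is a bijection, the final network also tells us how many minimal decompositions there are. This recovers [4, Table 8.1]; see also [11, 13].

**Theorem 6.1.** *Let $X\in\mathcal C^*$ have order $n\ge2$, and let $G(X)$ be connected with at most one cycle. In terms of the data in step 3 of Algorithm 1, the cp-rank and the number of minimal decompositions are as follows.*

| Cycle of $G(X)$ | Final network | cp-rank | Minimal decompositions |
|---|---|---|---|
| None | $\alpha=0$ | $n-1$ | $1$ |
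| None | $\alpha>0$ | $n$ | $\infty$ |
| Length at least four | $\alpha=2w$ | $n$ | $1$ |
| Length at least four | $\alpha>2w$ | $n$ | $2$ |
| Triangle | $\operatorname{rank}(A^*)=1$ | $n-2$ | $1$ |
| Triangle | $\operatorname{rank}(A^*)=2$ or $3$ | $n-1$ or $n$ | $\infty$ |

*Proof.* The cp-ranks are the lengths of the output of Algorithm 1.

In the rows with a finite count, the cp-rank is $|F|$, or $|F|+1$ if there is a triangle. A minimal decomposition must then consist of one vector for each edge of $F$, together with one vector supported on the triangle, if there is one. The edge vectors are the $b_{ij}(r)$ for a unique gain $r$, and $A_r$ vanishes at every eliminated index. By Theorem 3.1(a), $r$ comes from a unique gain of $N^*$. In cases (i) and (iii) there is only one such gain, and it determines the decomposition. In case (ii) the remainder must be zero, so the minimal decompositions correspond bijectively to the positive solutions of $w(\rho+1/\rho)=\alpha$.

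In the other two rows, the output contains two vectors $b,d$ such that the support of $b$ contains that of $d$. For a tree, we take for $d$ the vector from step 3 and for $b$ the vector of an edge at the final vertex. For a triangle, Lemma 4.1 provides them. We now use the standard rotation argument (see [11, Observation 3.1]). For all small $\theta\ge0$, the vectors

$$b\cos\theta-d\sin\theta,\qquad b\sin\theta+d\cos\theta$$

are nonnegative and can replace $b,d$. By minimality $b$ and $d$ are linearly independent, so this gives infinitely many minimal decompositions. ∎
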